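\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ham}{Ham}

\begin{document}

\title{Inverse Maximum-Entropy Linear Quadratic Games: Sample Complexity and the Limits of Feature Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many demonstrations are needed to reproduce the behavior of $N$ agents who play an Entropic Cost Equilibrium of a linear quadratic Gaussian game with horizon $T$. The dynamics are known, the costs are affine in $d$ unknown weights, both are time-invariant, and the Riccati recursion is nonsingular. We show that $O(d(T\log N+\log(\nu T))/\varepsilon^2)$ demonstrations determine the trajectory distribution to total variation error $\varepsilon$, where $\nu$ is the state-action dimension. For $N,T\ge2$ and small $\varepsilon$, we prove a worst-case lower bound of $\Omega(dT\log N/\varepsilon^2)$, which matches when $d\le N^T$. A second agent thus raises the dependence on the horizon from at most logarithmic to linear. We then give one fixed stable game, with two agents, two states and one unknown weight, in which every method needs $\Omega(T/(\varepsilon^2\log(T/\varepsilon)))$ demonstrations for long horizons. In this game, the best method that sees only the exact averages of $k$ quadratic features needs $\exp(\Theta(T/k+\log T))$ demonstrations to reach error $1/3$. Multi-agent feature matching can therefore require exponentially more data than learning from whole trajectories.
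\end{abstract}

\section{Introduction}\label{sec:intro}
This article asks how much data is needed to solve an inverse dynamic game. We work in the framework of Mehr, Wang and Schwager~\cite{mehr}, who model boundedly rational agents by an Entropic Cost Equilibrium (ECE). They compute the ECE of a linear quadratic Gaussian (LQG) game by a Riccati recursion. They then learn the agents' cost weights by adjusting them until the expected features of the equilibrium equal the average features of the demonstrations.

Two expectations from the single-agent setting make this approach attractive. The first is that costs are a compact description of behavior. A feedback policy has new gains at every time step, while a time-invariant cost has a few weights, so learning the weights should need much less data than learning the policy. The second is that feature averages summarize the demonstrations well, so the trajectories can be discarded once the averages are computed.

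We show that both expectations can fail for two agents, even when the dynamics are known, the model is exactly right and the equilibrium is unique. The cause is the Riccati recursion. For one agent, the gains are rational functions of the weights whose degree grows linearly with the horizon. For several agents, the degree can be multiplied at every step. Successive digits of one weight can then control the gains at successive times, and one weight behaves statistically like $T$ free parameters.

Our contributions are the following, for time-invariant LQG games with a nonsingular Riccati recursion and with error measured in total variation.
\begin{itemize}
\item We prove that the worst-case number of demonstrations is $\Theta(dT\log N/\varepsilon^2)$ for $N,T\ge2$, $d\le N^T$ and $\varepsilon\le1/300$, among games of state-action dimension $\nu\le6dN$. For one agent, $O(d\log(\nu T)/\varepsilon^2)$ demonstrations suffice (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
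\item The worst-case games depend on $T$ and $\varepsilon$. We show that, for long horizons, one explicit and well-conditioned game with a single unknown weight already attains the bound up to a logarithm (Theorem~\ref{thm:fixed}).
\item In that game, for long horizons and error $1/3$, learning from the averages of the best $k$ quadratic features takes $\exp(\Theta(T/k+\log T))$ demonstrations (Theorem~\ref{thm:features}). The inverse algorithm of~\cite{mehr} therefore needs $e^{\Omega(T)}$ demonstrations there, although $O(T)$ suffice.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:minimax} gives the worst-case bounds. Section~\ref{sec:fixed} presents the fixed game, and Section~\ref{sec:features} treats feature matching. Section~\ref{sec:concl} concludes. The two longer constructions are in the appendices.

\section{Related Work}\label{sec:rel}
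\subsection{Single-Agent Inverse Reinforcement Learning}
Feature matching goes back to~\cite{abbeel}, and its maximum entropy form to~\cite{ziebart08,ziebart10}. Fast statistical rates for single-agent inverse reinforcement learning, with a local minimax lower bound for deterministic dynamics, were obtained in~\cite{fastrates}. In~\cite{foster}, it was shown that imitation learning has no explicit dependence on the horizon once the complexity of the policy class is controlled. Our results determine that complexity for equilibrium policies of LQG games and show that it grows with the horizon.

\subsection{Multi-Agent Inverse Reinforcement Learning}
Nonconvexity and nonuniqueness in inverse linear quadratic games were established in~\cite{li}. The closest finite-sample results are those of Ren and Kamgarpour. In~\cite{ren1}, they bound the error of time-varying costs identified from noisy Nash trajectories. In~\cite{ren2}, they propagate cost errors to the equilibrium, with a factor exponential in $T^2$. These are upper bounds in a different observation model. Our upper bound does not pass through the parameter error and involves no condition number.

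Sample complexity has also been studied for regularized Markov games~\cite{freihaut}, zero-sum games~\cite{liao1} and mean-field games~\cite{liao2}. The last work proves horizon-dependent lower bounds for reward estimation with finite state spaces and unknown transitions. The exploitability of policies learned by measure matching is examined in~\cite{bergerault}. In our setting the dynamics are known and the only goal is to reproduce the demonstrated behavior. We know of no earlier minimax bound for inverse general-sum LQG games, and no earlier separation between feature averages and trajectories in these games.

\subsection{Riccati Dynamics and Statistical Complexity}
Salizzoni, Hall and Kamgarpour~\cite{salizzoni} treat the coupled Riccati recursion as a dynamical system and report numerical evidence of cycles and of bounded nonconvergent orbits. We adopt this viewpoint and give a game whose recursion reduces exactly to a chaotic map of one variable.

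Several of our tools are borrowed. The upper bound combines minimum distance estimation~\cite{yatracos,devroye}, VC bounds for polynomial families~\cite{goldberg}, and a multivariate form of the McMillan degree~\cite{kailath}. The idea that iterating a polynomial extracts many bits from one parameter is familiar from recurrent networks~\cite{koiran}. Appendix~\ref{app:orbits} adapts the classical construction of small horseshoes near a homoclinic tangency; see~\cite{burguet} for its relation to entropy at small scales.

\section{Preliminaries}\label{sec:prelim}
We write $[N]=\{1,\dots,N\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Total variation distance, Kullback--Leibler divergence and Hamming distance are denoted by $\TV$, $\KL$ and $\Ham$.

Agent $i\in[N]$ takes action $a_t^i$ at time $t\in[T]$, and $\bm a_t$ is the joint action. The state obeys
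\begin{equation}\label{eq:dyn}
s_{t+1}=As_t+B\bm a_t+\omega_t,\qquad B=[B^1\cdots B^N],
\end{equation}
where $s_1,\omega_1,\omega_2,\dots$ are independent standard Gaussian vectors. Let $\nu$ be the dimension of $(s_t,\bm a_t)$. At each time, agent $i$ pays
\begin{equation}\label{eq:cost}
\tfrac12\Big(s_t^\tp Q^i(w)s_t+\sum_{j\in[N]}(a_t^j)^\tp R^{ij}(w)a_t^j\Big).
\end{equation}
The cost matrices are known affine functions of an unknown weight vector $w\in W\subseteq\R^d$. On $W$ they are positive semidefinite, and each $R^{ii}$ is positive definite.

In an ECE, each agent draws its action with density proportional to the exponential of minus its expected cost-to-go. We recall the solution from~\cite[Thm.~2]{mehr} in block form. Set $Z^i_{T+1}=0$ and, for $t=T,\dots,1$,
\begin{equation}\label{eq:H}
H_t^i=\diag(Q^i,R^{i1},\dots,R^{iN})+[A\ B]^\tp Z^i_{t+1}[A\ B].
\end{equation}
Take the rows of $H_t^i$ that belong to $a^i$ and stack them over $i$. This gives a matrix $[G_t\ M_t]$, where $G_t$ holds the state columns. Then
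\begin{equation}\label{eq:ric}
P_t=M_t^{-1}G_t,\qquad
Z_t^i=\begin{bmatrix}I\\-P_t\end{bmatrix}^\tp H_t^i\begin{bmatrix}I\\-P_t\end{bmatrix}.
\end{equation}
Given $s_t$, the agents act independently, with
\begin{equation}\label{eq:policy}
a_t^i\sim\mathcal N\big(-P_t^is_t,\ (H^i_{t,ii})^{-1}\big).
\end{equation}
Here $P_t^i$ is the $i$th block row of $P_t$, and $H^i_{t,ii}$ is the $(a^i,a^i)$ block of $H_t^i$. Indeed, agent $i$'s cost-to-go is a quadratic function of $(s_t,\bm a_t)$ with Hessian $H_t^i$. Its policy is therefore Gaussian, and the mean actions solve the agents' first-order conditions $G_ts_t+M_t\bm a_t=0$.

\begin{definition}\label{def:model}
A \emph{model} $\G$ consists of \eqref{eq:dyn}, \eqref{eq:cost}, a horizon $T$ and a set $W$ such that every $M_t$ is invertible for every $w\in W$. We write $\D_w$ for the law of the trajectory $\tau=(s_t,\bm a_t)_{t\le T}$ under \eqref{eq:policy}.

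A possibly randomized learner \emph{achieves error $\varepsilon$} if, for every $w\in W$, with probability at least $2/3$ it outputs a distribution within total variation $\varepsilon$ of $\D_w$. Let $n(\G,\varepsilon)$ be the least number of independent demonstrations from $\D_w$ with which some learner achieves error $\varepsilon$.
\end{definition}

Our lower bounds allow the learner to output any distribution. In our upper bounds it outputs $\D_{\hat w}$ for some $\hat w\in W$.

We use the following result of~\cite[Thm.~1.1]{dmr}. If two centered Gaussian laws have positive definite covariances $\Gamma,\Gamma'$, and $\lambda_j$ are the eigenvalues of $\Gamma^{-1}\Gamma'-I$, then
\begin{equation}\label{eq:dmr}
\TV\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_j\lambda_j^2\big)^{1/2}\Big\}.
\end{equation}
We also use two standard facts; see~\cite[Ch.~2]{tsybakov}.

\begin{lemma}\label{lem:fano}
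(a) For $q\ge2$ and $K\ge1$, the set $[q]^K$ has a subset of size at least $q^{K/4}$ with pairwise Hamming distances at least $K/8$.

(b) If $M\ge2$ laws of a model have pairwise $\TV>2\varepsilon$ and $\KL\le\kappa$, then $n(\G,\varepsilon)\ge(\log M)/(6\kappa)$.
\end{lemma}
\begin{proof}
(a) A Hamming ball of radius $K/8$ has at most $2^{0.55K}q^{K/8}\le q^{3K/4}$ points, so a greedy choice works.

(b) A learner with error $\varepsilon$ identifies the law with probability at least $2/3$. For $M\ge4$, Fano's inequality gives $n\kappa\ge\frac23\log M-\log2\ge\frac16\log M$. For $M\le3$, Pinsker's inequality gives $n\kappa\ge\frac29\ge\frac16\log M$.
\end{proof}

\section{The Worst-Case Number of Demonstrations}\label{sec:minimax}
We begin with an upper bound that holds for every model, however ill-conditioned.

\begin{theorem}\label{thm:upper}
For every model $\G$ and every $\varepsilon\in(0,1)$,
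\[
n(\G,\varepsilon)\le C\,\frac{d\,\big(T\log N+\log(\nu T)\big)}{\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
We measure the degree of a matrix through all of its minors at once. This prevents matrix inversion from multiplying the degree by the dimension. For a matrix function $X$ on $W$, write $\deg X\le m$ if there is a polynomial $g$ with no zero in $W$ such that $g$ times any minor of $X$ agrees on $W$ with a polynomial of degree at most $m$. The empty minor, equal to $1$, is included. The following rules hold.
\begin{enumerate}
\item Constant matrices have degree $0$, and affine $\nu\times\nu$ matrices have degree at most $\nu$. Transposing or taking a submatrix does not increase the degree.
\item The sum, product and stacking of $X$ and $Y$ have degree at most $\deg X+\deg Y$. By the Laplace and Cauchy--Binet formulas, their minors are bilinear in the minors of $X$ and the minors of $Y$.
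\item If $M$ is invertible on $W$, then $\deg(M^{-1}G)\le\deg[G\ M]$. Each minor of $M^{-1}G$ is, up to sign, a maximal minor of $[G\ M]$ divided by $\det M$, so we may replace $g$ by $g\det M$.
\item A Schur complement of $X$ with respect to a block that is invertible on $W$ has degree at most $\deg X$. Its minors are minors of $X$ divided by the determinant of that block.
\end{enumerate}

Let $m_t=\max_i\deg H_t^i$, so $m_T\le\nu$. Rules 1--3 give $\deg P_t\le Nm_t$ and $\deg Z_t^i\le(2N+1)m_t$. If $N=1$, then $Z_t^1$ is a Schur complement of $H_t^1$, so $\deg Z_t^1\le m_t$. In both cases $m_{t-1}\le N^3m_t+\nu$, and hence $m_t\le\nu TN^{3T}$.

The density of $\D_w$ satisfies $\log p_w(\tau)=-\frac12\tau^\tp\Omega(w)\tau+b(w)+\ell(\tau)$, where $\ell$ does not depend on $w$ and
\[
\tau^\tp\Omega(w)\tau=\sum_{t,i}(a_t^i+P_t^is_t)^\tp H^i_{t,ii}(a_t^i+P_t^is_t).
\]
By Rule 2, $\deg\Omega\le m:=N(2N+1)\nu T^2N^{3T}$. Let $g$ be the associated polynomial.

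Consider the class $\mathcal Y$ of sets $\{\tau:p_w(\tau)>p_{w'}(\tau)\}$ with $w,w'\in W$. Each is the set where
\[
g(w)^2g(w')^2\big(\tau^\tp(\Omega(w')-\Omega(w))\tau+\beta\big)>0
\]
for some $\beta\in\R$. The left side is one fixed polynomial of degree at most $4m+2$ in $\tau$ and the $2d+1$ parameters $(w,w',\beta)$. By~\cite[Thm.~2.2]{goldberg}, a class defined by one polynomial inequality of degree $D$ with $p$ real parameters has VC dimension at most $2p\log_2(8eD)$. Thus $\mathcal Y$ has VC dimension at most $V=Cd(T\log N+\log(\nu T))$.

Let $\bar\D$ be the empirical law of $n$ demonstrations, and put $e(w')=\sup_{S\in\mathcal Y}|\D_{w'}(S)-\bar\D(S)|$. For the true weight, $\E\,e(w)\le C\sqrt{V/n}$~\cite[Ch.~3--4]{devroye}. Choose $\hat w\in W$ that minimizes $e$ to within $1/n$. The total variation between $\D_{\hat w}$ and $\D_w$ is attained on a set in $\mathcal Y$, so it is at most $2e(w)+1/n$. Markov's inequality completes the proof.
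\end{proof}

The term $T\log N$ vanishes for one agent. The next theorem shows that it is necessary for every other $N$.

\begin{theorem}\label{thm:lower}
For all $N\ge2$, $T\ge2$, $d\ge1$ and $0<\varepsilon\le1/300$, there is a model $\G$ with $N$ agents, horizon $T$, $W=[0,N+1]^d$ and $\nu\le6dN$ such that
\[
n(\G,\varepsilon)\ge c\,\frac{d\,T\log N}{\varepsilon^2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the construction, each agent's best response multiplies a combination of the preceding agents' actions by one entry of its value matrix. One Riccati step then evaluates a polynomial of degree $N$, up to an arbitrarily small error. The weight selects one of the $N$ branches of this polynomial at every step.

\begin{remark}
If $d\le N^T$ and $\nu\le6dN$, then $\log(\nu T)\le CT\log N$ for $N\ge2$. In this range Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to an absolute constant, jointly in $d$, $T$, $N$ and $\varepsilon$.
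\end{remark}

\section{A Fixed Game With One Unknown Weight}\label{sec:fixed}
The games in Theorem~\ref{thm:lower} have very large and very small coefficients. We now show that nearly the same difficulty arises in one game with constant coefficients.

There are two agents with scalar actions. The state is two-dimensional, and we call its first coordinate $y_t$. Let
\begin{equation}\label{eq:game}
\begin{gathered}
A=\begin{bmatrix}\alpha&0\\-\gamma&0\end{bmatrix},\qquad B^1=B^2=\begin{bmatrix}1\\1\end{bmatrix},\\
Q^1=Q^2=\diag(w,\mu),\qquad w\in W=[0,1],\\
R^{11}=R^{22}=1,\qquad R^{12}=R^{21}=\rho.
\end{gathered}
\end{equation}
The constants are $\alpha=0.232$, $\theta=\sqrt{8/5}$, and
\[
\gamma=\frac{1}{1-\alpha}\Big(3.334-\frac{30}{7+2\theta}\Big),\qquad
\mu=\frac{1-\alpha}{2(\alpha+\gamma)}.
\]
The decimals are exact, and $\gamma\approx0.242$, $\mu\approx0.810$. We denote this model with horizon $T$ by $\G_T^\rho$. For $\rho=1$ the agents have the same cost. For $\rho=751$ each agent strongly dislikes the other's effort.

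\begin{theorem}\label{thm:fixed}
If $0<\varepsilon\le1/3$ and $T\ge C\log(T/\varepsilon)$, then
\[
\frac{c\,T}{\varepsilon^2\log(T/\varepsilon)}\le n(\G_T^{751},\varepsilon)\le\frac{C\,T}{\varepsilon^2}.
\]
\end{theorem}

We first solve the forward problem and then compare the equilibria of different weights.

\subsection{The Equilibrium}
\begin{lemma}\label{lem:forward}
Let $\rho\in\{1,751\}$. Every $M_t$ is positive definite. Put $r_T=1+2\mu+2w$ and, for $t<T$, put $x_t=1/r_{t+1}$ and
\begin{equation}\label{eq:r}
r_t=r_T+(1-\alpha)\gamma+\alpha-x_t+\tfrac{\rho-1}{2}(x_t-\alpha)^2.
\end{equation}
Then $c\le x_t\le1/2$. At time $t<T$, each action has conditional mean $-(\alpha-x_t)y_t/2$ and variance $2x_t/(1+x_t)$. In particular, $\E[y_{t+1}\mid s_t]=x_ty_t$.
\end{lemma}
\begin{proof}
We show by backward induction that $Z_t^1=Z_t^2=\diag(z_t,\mu)$ with $z_t\ge0$ and $r_t=1+2\mu+2z_t$. This holds at time $T$ with $z_T=w$.

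Write $z=z_{t+1}$ and $x=x_t$. Then $M_t=I+(z+\mu)\bm1\bm1^\tp$, and both mean actions equal $-py_t$ with $p=(z\alpha-\mu\gamma)/r_{t+1}$. Since $\alpha+2\mu(\alpha+\gamma)=1$, we get $\alpha-2p=x$. The variance is $1/(1+z+\mu)=2x/(1+x)$. By \eqref{eq:ric},
\[
z_t=w+zx^2+\mu(\alpha+\gamma-x)^2+(1+\rho)(\alpha-x)^2/4\ge0.
\]
Substituting $2zx^2=x-(1+2\mu)x^2$ and $2\mu(\alpha+\gamma)=1-\alpha$ gives \eqref{eq:r}. Finally, $r_t\ge1+2\mu>2$, and then \eqref{eq:r} gives $r_t\le C$.
\end{proof}

The closed loop is thus stable, and the value matrices are bounded, uniformly in $w$ and $T$.

\subsection{Distances Between Equilibria}
Define $\Delta(w,w')^2=\sum_{t<T}(x_t(w)-x_t(w'))^2$.

\begin{lemma}\label{lem:dist}
Let $\rho\in\{1,751\}$. The covariance $\Gamma_w$ of $\D_w$ has all eigenvalues in $[c,C]$. With $\Delta=\Delta(w,w')$,
\begin{gather*}
\KL(\D_{w'}\|\D_w)\le C\Delta^2,\\
\TV(\D_w,\D_{w'})\ge\max\big\{c\min(1,\Delta),\ 1-e^{-c\Delta^2}\big\}.
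\end{gather*}
\end{lemma}
\begin{proof}
Let $J_w$ be the matrix that maps $\tau\in\R^{4T}$ to the vector of $s_1$, the process noises and the standardized action noises. Then $\Gamma_w^{-1}=J_w^\tp J_w$. The matrix $J_w$ has bounded entries and bounded bandwidth, so $\|J_w\|\le C$. Since $|x_t|\le1/2$, the entries of $J_w^{-1}$ decay geometrically away from the diagonal, so $\|J_w^{-1}\|\le C$. This proves the first claim.

Each $x_t$ enters a bounded number of entries of $J_w$, in a Lipschitz manner. Hence $\|\Gamma_w^{-1}-\Gamma_{w'}^{-1}\|_F\le C\Delta$. For $t<T$, the diagonal entry of $\Gamma_w^{-1}$ at $a_t^1$ is $2+(1+1/x_t)/2$, so this norm is also at least $c\Delta$.

The eigenvalues $1+\lambda_j$ of $\Gamma_w^{-1}\Gamma_{w'}$ therefore lie in $[c,C]$ and satisfy $\sum_j\lambda_j^2\asymp\Delta^2$. The claims follow from \eqref{eq:dmr}, the formula $\KL=\frac12\sum_j(\lambda_j-\log(1+\lambda_j))$, and
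\[
1-\TV\le\int\!\sqrt{p_wp_{w'}}=\prod_j\Big(1-\frac{\lambda_j^2}{(2+\lambda_j)^2}\Big)^{1/4}.\qedhere
\]
\end{proof}

The next lemma says that, at every sufficiently small scale, the single weight can switch the gains independently at many different times.

\begin{lemma}\label{lem:orbits}
Let $\rho=751$. There is an odd constant $L_0$ with the following property. Let $L\ge L_0$ be odd, let $T\ge20L$, and put $\delta=(3/4)^L$ and $K=\lfloor T/(20L)\rfloor$. Then there are weights $w_\sigma\in[0,1]$, indexed by $\sigma\in\{\pm1\}^K$, such that
\[
c\,\delta^2\Ham(\sigma,\sigma')\le\Delta(w_\sigma,w_{\sigma'})^2\le C\delta^2K.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:orbits}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix a large constant $C_1$, and let $L$ be the largest odd integer with $(9/16)^LT/L\ge C_1\varepsilon^2$. Then $L\le4\log(T/\varepsilon)$. If the constant in the hypothesis is large enough, $L$ exists, $L\ge L_0$ and $T\ge20L$.

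Apply Lemma~\ref{lem:orbits}, and keep the at least $2^{K/4}$ sign vectors given by Lemma~\ref{lem:fano}(a). Since $K\ge T/(40L)$, any two of them have $\Delta^2\ge cC_1\varepsilon^2$. For large $C_1$, Lemma~\ref{lem:dist} gives $\TV>2\varepsilon$. Here we use its first lower bound when $\varepsilon$ is below a small constant, and its second otherwise. It also gives $\KL\le C\delta^2K$. By Lemma~\ref{lem:fano}(b), $n(\G_T^{751},\varepsilon)\ge c/\delta^2$. Finally, the maximality of $L$ gives $\delta^2\le C\varepsilon^2L/T$.
\end{proof}

\section{Learning From Feature Averages}\label{sec:features}
So far, the learner could inspect whole trajectories. The inverse algorithm of~\cite[Alg.~2]{mehr} reads the demonstrations only through their empirical feature averages. We now bound all methods of this kind with quadratic features.

\begin{definition}
A \emph{$k$-feature learner} fixes polynomials $\phi_1,\dots,\phi_k$ of degree at most two in the trajectory. Given demonstrations $\tau_1,\dots,\tau_n$, it sees only the exact vector $Y=\frac1n\sum_j\phi(\tau_j)\in\R^k$. Let $n_k(T)$ be the least $n$ with which some $k$-feature learner achieves error $1/3$ on $\G_T^{751}$.
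\end{definition}

The features may depend on $T$, may couple different times, and need not appear in the costs. The learner's computation is unrestricted.

\begin{theorem}\label{thm:features}
For all $T\ge C$ and all $k\ge1$,
\[
c\Big(\frac Tk+\log T\Big)\le\log n_k(T)\le C\Big(\frac Tk+\log T\Big).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose a $k$-feature learner succeeds with $n$ demonstrations. By Theorem~\ref{thm:fixed},
\begin{equation}\label{eq:sqrtT}
n\ge cT/\log T\ge\sqrt T.
\end{equation}
If $n<4k$, then $T/k\le C\log T$ and \eqref{eq:sqrtT} proves the claim. So assume $n\ge4k$.

Lemma~\ref{lem:orbits} with $L=L_0$ and Lemma~\ref{lem:fano}(a) give $M\ge e^{cT}$ weights with pairwise $\Delta^2\ge cT$. By Lemma~\ref{lem:dist}, their laws have pairwise $\TV>2/3$. The learner therefore identifies each of these weights from $Y$ with probability at least $2/3$. We show that $Y$ has bounded density and lies mostly in a bounded set, which limits $M$.

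We may drop the constant terms of the features. For $q(\tau)=\tau^\tp X\tau+\xi^\tp\tau$ with $X$ symmetric, put $\|q\|^2=2\|X\|_F^2+|\xi|^2$. Replacing the features by a basis of their span loses no information and does not increase $k$, so we may take them orthonormal in this norm. By the eigenvalue bounds in Lemma~\ref{lem:dist}, under every $\D_w$,
\begin{equation}\label{eq:var}
\Var q\asymp\|q\|^2,\qquad|\E q|=|\operatorname{tr}X\Gamma_w|\le C\sqrt T\,\|q\|.
\end{equation}
Thus $\E|Y|^2\le CT+Ck/n\le CT$. For a suitable $R=C\sqrt T$, we have $\Pr(|Y|>R)\le1/3$.

Under $\D_w$, any such $q$ can be written as $\sum_j(\lambda_jg_j^2+b_jg_j)$ with independent standard Gaussians $g_j$. A Gaussian integral and the inequality $e^x\ge1+x$ give
\begin{align*}
|\E e^{\mathrm iq}|^{-4}&=\prod_j(1+4\lambda_j^2)\exp\Big(\frac{2b_j^2}{1+4\lambda_j^2}\Big)\\
&\ge\prod_j(1+4\lambda_j^2+2b_j^2)\ge1+2\Var q.
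\end{align*}
Apply this to $q=\zeta^\tp\phi/n$ for $\zeta\in\R^k$. By \eqref{eq:var} and $n\ge4k$,
\[
|\E e^{\mathrm i\zeta^\tp Y}|\le\Big(1+\frac{c|\zeta|^2}{n^2}\Big)^{-n/4}\le\prod_{j=1}^k\Big(1+\frac{c\zeta_j^2}{n^2}\Big)^{-1}.
\]
By Fourier inversion, $Y$ has a density bounded by $(Cn)^k$ under every weight.

Let $\pi_j(y)$ be the probability that the learner names the $j$th weight on seeing $Y=y$. Under that weight, it is correct and $|Y|\le R$ with probability at least $1/3$. Summing over $j$ and using $\sum_j\pi_j\le1$, we obtain
\[
\frac M3\le(Cn)^k\int_{|y|\le R}\sum_j\pi_j(y)\,dy\le(Cn\sqrt T)^k.
\]
Together with \eqref{eq:sqrtT} and $M\ge e^{cT}$, this gives the lower bound.

\emph{Upper bound.} We may assume $k\le T-1$. Put $\ell=\lceil(T-1)/k\rceil$. Use the features $(a_t^1-a_t^2)^2$ at the positive times among $T-1,\,T-1-\ell,\,T-1-2\ell,\dots$, of which there are at most $k$. Each has mean $4x_t/(1+x_t)$ and bounded variance. Choose $\hat w\in[0,1]$ whose vector of feature means is nearest to $Y$.

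With probability at least $2/3$, we have $|x_t(\hat w)-x_t(w)|\le C\sqrt{k/n}$ at all selected times. Since $x_{T-1}=1/(1+2\mu+2w)$, also $|\hat w-w|\le C\sqrt{k/n}$. By \eqref{eq:r}, $x_{t-1}$ is a Lipschitz function of $(x_t,w)$. Every $t<T$ is fewer than $\ell$ backward steps from a selected time, so $\Delta(\hat w,w)\le C^\ell T/\sqrt n$. By Lemma~\ref{lem:dist} and Pinsker's inequality, $n=C^\ell T^2$ demonstrations suffice.
\end{proof}

The costs in \eqref{eq:game} use four features: the time sums of the squares of the two state coordinates and the two actions. Algorithm~2 of~\cite{mehr} is thus a $4$-feature learner on this game, and it needs $e^{\Omega(T)}$ demonstrations. No choice of step size, optimizer or number of forward simulations changes this. To bring the number of demonstrations down to a polynomial in $T$, order $T/\log T$ quadratic features are necessary and sufficient.

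\begin{remark}
The $e^{cT}$ weights in the proof have gains that differ by a constant in root mean square over time. The equilibria that the learner confuses are therefore far apart step by step, and not only in total variation. The same weights also limit nonquadratic features of finite precision. If the learner sees $k$ arbitrary statistics with $b$ bits each, then $\frac23M\le2^{kb}$, so $kb\ge cT$.
\end{remark}

The difficulty comes from the disagreement between the agents. It disappears if we change only the cross weight $\rho$.

\begin{proposition}\label{prop:team}
On $\G_T^1$, for every $T\ge2$ and $\varepsilon\in(0,1)$, matching the single feature $\sum_ty_t^2$ achieves error $\varepsilon$ with $\lceil C/\varepsilon^2\rceil$ demonstrations.
\end{proposition}
\begin{proof}
Let a dot denote $d/dw$. By \eqref{eq:r}, $\dot r_T=2$ and $\dot r_t=2+x_t^2\dot r_{t+1}$, so $2\le\dot r_t\le8/3$. Hence $-\dot x_t\asymp1$.

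The moments $V_t=\E y_t^2$ satisfy $V_1=1$ and $V_{t+1}=x_t^2V_t+1+4x_t/(1+x_t)$. By induction, $\dot V_t\le-c$ for $t\ge2$. The feature mean $F=\sum_tV_t$ therefore has $\dot F\le-cT$. By Lemma~\ref{lem:dist}, the feature has variance at most $CT$.

Let $\hat w\in[0,1]$ minimize $|F(\hat w)-Y|$. Then $\E(\hat w-w)^2\le C/(nT)$, so $\E\Delta(\hat w,w)^2\le C/n$. Lemma~\ref{lem:dist} and the inequalities of Pinsker and Markov finish the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the worst-case number of demonstrations for inverse maximum-entropy LQG games, in the parameter range of Section~\ref{sec:minimax}. With $N\ge2$ agents, each unknown weight costs order $T\log N/\varepsilon^2$ demonstrations. We also gave one stable two-agent game in which a bounded number of quadratic feature averages requires exponentially many demonstrations, while whole trajectories require at most linearly many.

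\emph{Limitations and Future Work:} Our lower bounds concern specially constructed games and do not contradict the empirical success reported in~\cite{mehr}. Proposition~\ref{prop:team} suggests looking for general conditions on the Riccati recursion under which feature matching is efficient. The estimator in Theorem~\ref{thm:upper} is not claimed to be computationally efficient. We also leave open the logarithmic gap in Theorem~\ref{thm:fixed}, and whether the term $\log(\nu T)$ in Theorem~\ref{thm:upper} is needed.

\appendices
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We build a game with one weight $w\in[0,N+1]$ and then take $d$ independent copies.

\emph{Step 1: A scalar recursion.} Let $q_1,\dots,q_N$ be polynomials with $\deg q_i=i-1$ that are orthonormal for the inner product $\sum_{j=1}^Nj^2p(j)q(j)$. Put $v_i(\zeta)=\zeta q_i(\zeta)$ and $v=(v_1,\dots,v_N)$. The matrix $(v_i(j))_{i,j}$ is orthogonal, so $v(1),\dots,v(N)$ are orthonormal vectors.

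Choose $r\in(0,1/2)$ such that $|v(\zeta)-v(j)|\le1/5$ on each interval $I_j=[j-r,j+r]$. Let $f(\zeta)=\Lambda\prod_{j=1}^N(\zeta-j)$, with $\Lambda$ so large that $|f(j\pm r)|>N+1$ for all $j\in[N]$. Define
\begin{equation}\label{eq:zeta}
\zeta_T(w)=w,\qquad\zeta_t(w)=w+f(\zeta_{t+1}(w)).
\end{equation}

For every sequence $\sigma_2,\dots,\sigma_T\in[N]$, some weight satisfies $\zeta_t(w)\in I_{\sigma_t}$ for all $t\ge2$. To see this, start with the interval $I_{\sigma_T}$ of weights. Suppose $\zeta_{t+1}$ maps a closed interval of weights onto $I_{\sigma_{t+1}}$. Since $f$ has opposite signs at the two ends of $I_{\sigma_{t+1}}$, the function $\zeta_t$ takes values below $0$ and above $N+1$ on that interval. It therefore maps some closed subinterval onto $I_{\sigma_t}$, and we continue with this subinterval.

\emph{Step 2: The game.} The polynomials $1,v_1,\dots,v_i$ span all polynomials of degree at most $i$. Hence there are linear forms $L_1,\dots,L_N,L$ in $(y,u)\in\R\times\R^N$ such that
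\[
L_i(1,v(\zeta))=q_i(\zeta),\qquad L(1,v(\zeta))=f(\zeta),
\]
and $L_i$ involves only $y,u_1,\dots,u_{i-1}$. Let $\lambda_i$ be the coefficient of $u_i$ in $L$.

Fix $\delta>0$, to be chosen below. Let $\eta>0$ be small and put $\beta=\delta^2/\eta^2$. The state contains scalars $y,e_1,\dots,e_N$, and agent $i$ has action $(u_i,b_i)\in\R^2$. Up to the process noise, the next values are
\[
y^+=-\sum_ju_j,\qquad e_i^+=L_i(\eta y,u).
\]
With $b_{N+1}=b_1$, agent $i$ pays $\beta/2$ times
\begin{equation}\label{eq:bigcost}
\begin{split}
&(N+1)^2\eta y^2+2wye_i+\eta^{-1}e_i^2+u_i^2+\eta b_i^2\\
&\quad+\eta\big(b_i-2L(\eta y,u)\big)^2+\eta^{-1}(e_i+b_{i+1})^2,
\end{split}
\end{equation}
where the second line is charged only for $t<T$. The first line is positive semidefinite because $0\le w\le N+1$.

This is a time-invariant game of the form \eqref{eq:dyn}--\eqref{eq:cost}. For each linear form that is squared in the second line, add a state coordinate whose next value is that form plus noise and which drives nothing else. Charge agent $i$ for the square of this coordinate, with the same coefficient. Through \eqref{eq:H}, this produces exactly the second line for $t<T$. The new coordinates contribute only a constant diagonal block to $Z_t^i$, which we omit below. The state-action dimension is $5N+1$.

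\emph{Step 3: The equilibrium as $\eta\to0$.} All limits here are uniform in $w\in[0,N+1]$, with $N,T,\Lambda,\delta$ fixed. We show by backward induction that, for small $\eta$, the matrix $M_t$ is invertible and the quadratic form of $Z_t^i/\beta$ is
\[
\kappa_t^iy^2+2\tilde\zeta_tye_i+\chi_te_i^2,
\]
where $\kappa_t^i\to0$, $\tilde\zeta_t\to\zeta_t(w)$ and $\chi_t\in\{1/\eta,2/\eta\}$. At time $T$ the mean actions vanish and the claim is immediate.

For $t<T$, agent $i$'s objective is \eqref{eq:bigcost} plus
\[
\kappa_{t+1}^i(y^+)^2+2\tilde\zeta_{t+1}y^+e_i^++\chi_{t+1}(e_i^+)^2.
\]
Neither $b_{i+1}$ nor $e_i^+$ depends on agent $i$'s action. The first-order condition for $b_i$ is thus $b_i=L(\eta y,u)$. Using it, the condition for $u_i$ becomes
\begin{equation}\label{eq:foc}
u_i+2\eta\lambda_iL(\eta y,u)+\kappa^i_{t+1}\sum_ju_j=\tilde\zeta_{t+1}L_i(\eta y,u).
\end{equation}
The coefficient matrix of $u$ in \eqref{eq:foc} converges to a bounded triangular matrix with unit diagonal. So $M_t$ is invertible for small $\eta$, and the mean actions are
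\[
u=\eta\,\tilde v_t\,y,\qquad b_i=\eta L(1,\tilde v_t)\,y.
\]
Here $\tilde v_t$ converges to the unique solution $z$ of the equations $z_i=\zeta_{t+1}L_i(1,z)$, which is $v(\zeta_{t+1})$.

Substitute these means into the objective. The coefficient of $e_i^2$ is $2/\eta$, and that of $y^2$ is $O(\eta)$. The coefficient of $2ye_i$ is $\tilde\zeta_t=w+L(1,\tilde v_t)$, which tends to $\zeta_t$ by \eqref{eq:zeta}. This completes the induction.

\emph{Step 4: The demonstrations as $\eta\to0$.} For $t<T$, the precision matrix of agent $i$'s action is
\[
\beta\begin{bmatrix}1+\kappa_{t+1}^i+4\eta\lambda_i^2&-2\eta\lambda_i\\-2\eta\lambda_i&2\eta\end{bmatrix}.
\]
Rescale the actions to $U=\sqrt\beta\,u$ and $U'=\sqrt{2\beta\eta}\,b$. Their conditional covariance tends to the identity. Their conditional means tend to $\delta v(\zeta_{t+1})y$ and $0$. Moreover, $y^+=-(\eta/\delta)\sum_jU_j$.

The Gaussian law of $(y_t,U_t,U_t')_{t<T}$ therefore converges to a nondegenerate limit in which different times are independent and
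\begin{equation}\label{eq:limit}
U_t=\delta\,v(\zeta_{t+1}(w))\,y_t+\xi_t,
\end{equation}
with $y_t,\xi_t,U_t'$ independent standard Gaussians. The factors of the trajectory density that depend on $w$ involve only these variables, so they form a sufficient statistic. Hence $\TV$ and $\KL$ between any two laws $\D_w,\D_{w'}$ converge to their values under \eqref{eq:limit}.

\emph{Step 5: The packing.} Take $d$ independent copies of the game, with one weight each, and let every agent pay the sum of its costs. Then $\nu\le6dN$, and the limit consists of $K=d(T-1)$ independent blocks of the form \eqref{eq:limit}.

By Step 1, for each $\sigma\in[N]^K$ there is a weight vector whose $j$th block has coefficient $\delta v_j^\sigma$ with $|v_j^\sigma-v(\sigma_j)|\le1/5$. These weights do not depend on $\eta$. By orthonormality, $S=\sum_j|v_j^\sigma-v_j^{\sigma'}|^2$ satisfies
\[
\Ham(\sigma,\sigma')\le S\le4K.
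\]
In the limit, $\KL=\delta^2S/2\le2\delta^2K$. To bound $\TV$, use the coordinates $(y,U-\delta v_j^\sigma y)$ in block $j$. Their covariance is the identity under $\sigma$, and has off-diagonal block $\delta(v_j^{\sigma'}-v_j^\sigma)$ under $\sigma'$. By \eqref{eq:dmr}, the limiting $\TV$ is at least $\frac1{100}\min\{1,\delta\sqrt S\}$.

Keep the at least $N^{K/4}$ sequences from Lemma~\ref{lem:fano}(a), and choose $\delta$ so that $\delta\sqrt{K/8}=300\varepsilon$. Every pair then has limiting $\TV\ge3\varepsilon$. There are finitely many pairs, so for small enough $\eta$ all of them have $\TV>2\varepsilon$ and $\KL\le3\delta^2K\le C\varepsilon^2$. Lemma~\ref{lem:fano}(b) gives $n(\G,\varepsilon)\ge cK\log N/\varepsilon^2$, and $K\ge dT/2$. \qed

\section{Proof of Lemma~\ref{lem:orbits}}\label{app:orbits}
We reduce the recursion to an even map of one variable. We then construct orbits that return to distance about $\delta$ from its critical point every $L+3$ steps, on prescribed sides.

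\emph{Step 1: Normal form.} Define $w_*$ by $1+2\mu+2w_*=30/(7+2\theta)$, so that $w_*\approx0.264$. Put
\[
h=\tfrac65(w-w_*),\qquad u_t=\tfrac72-15x_t.
\]
We have $\alpha+\frac1{750}=\frac7{30}$ and $3.334-\frac1{1500}=\frac{10}3$. Completing the square in \eqref{eq:r} gives
\[
r_t=\tfrac{10}3+\tfrac53h+375\big(x_t-\tfrac7{30}\big)^2=\tfrac53(u_t^2+2+h).
\]
Hence $u_{t-1}=f_h(u_t)$ and $u_{T-1}=\iota(h)$, where
\[
f_h(u)=\frac72-\frac9{u^2+2+h},\qquad\iota(h)=\frac72-\frac9{\frac{18}{7+2\theta}+h}.
\]
At $h=0$, both the initial point $\iota(0)=-\theta$ and the critical point $0$ reach the fixed point $-1/2$:
\[
-\theta\mapsto1\mapsto\tfrac12\mapsto-\tfrac12,\qquad
0\mapsto-1\mapsto\tfrac12\mapsto-\tfrac12.
\]

\emph{Step 2: Inverse branches.} The inverse branches of $f_h$ are $\pm g_h$, where
\[
g_h(v)=\Big(\frac{18}{7-2v}-2-h\Big)^{1/2}.
\]
Let $\psi_h=-g_h$, $I=[-\frac45,\frac1{20}]$ and $J=[-\frac1{20},\frac1{20}]$. The function $g_0$ is increasing and maps $I$ into $[0.3,0.79]$. On this last interval, $f_0'(u)=18u/(u^2+2)^2$ is increasing and exceeds $1.23$.

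So, for small $|h|$, the map $\psi_h$ sends $I$ into itself, is smooth in $(h,v)$, and satisfies $-\frac56\le\psi_h'\le-c$. Its fixed point $a(h)$ is smooth in $h$, with $a(0)=-\frac12$ and $\psi_0'(-\frac12)=-\frac9{16}$. Superscripts on maps denote iterates. For $v,v'\in I$ and small $|h|,|h'|$, contraction gives
\begin{equation}\label{eq:contract}
|\psi_h^j(v)-\psi_{h'}^j(v')|\le(5/6)^j|v-v'|+C|h-h'|.
\end{equation}
Moreover, for $v\in J$ and $j\ge0$,
\begin{equation}\label{eq:rate}
(-1)^j\big(\psi_0^j(v)+\tfrac12\big)\asymp(9/16)^j.
\end{equation}
Indeed, by the mean value theorem, step $j$ multiplies $\psi_0^j(v)+\frac12$ by $\psi_0'(\xi_j)$, where $|\xi_j+\frac12|\le(5/6)^j$. Since $\log|\psi_0'|$ is Lipschitz on $I$, the deviations of $\log|\psi_0'(\xi_j)|$ from $\log\frac9{16}$ have a bounded sum.

\emph{Step 3: Returns to the critical point.} From now on, $L$ is odd and large, and $|h|\le\delta^3$. Recall that $\delta^2=(9/16)^L$. For $v\in J$, \eqref{eq:contract} and \eqref{eq:rate} give
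\[
-\tfrac12-\psi_h^L(v)\asymp\delta^2.
\]
The map $\Phi_h=-g_h\circ g_h$ is smooth near $(h,v)=(0,-\frac12)$, with $\Phi_0(-\frac12)=-1$ and $\Phi_0'(-\frac12)<0$. Hence $\Phi_h(\psi_h^L(v))+1\asymp\delta^2$. The radicand of $g_0$ vanishes at $-1$ and has positive derivative there. Since $|h|\le\delta^3$, the function
\[
\Theta_h(v)=g_h\big(\Phi_h(\psi_h^L(v))\big)
\]
is well defined and continuous in $(h,v)$, and $\Theta_h(v)\asymp\delta$. In particular, $\pm\Theta_h(v)\in J$ and $f_h^{L+3}(\pm\Theta_h(v))=v$.

Given $\sigma\in\{\pm1\}^K$, define $v_0=0$ and $v_j=\sigma_j\Theta_h(v_{j-1})$ for $j\in[K]$. These points depend continuously on $h$, and $\sigma_jv_j\asymp\delta$.

\emph{Step 4: Choosing the weight.} Let $E(h)=f_h^3(\iota(h))-a(h)$, so $E(0)=0$. We check that $E'(0)<0$. At $h=0$, if a point $u$ has derivative $D$ in $h$, then its image has derivative $9(1+2uD)/(u^2+2)^2$. Along the orbit of $\iota$, this gives
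\begin{align*}
D_0&=(7+2\theta)^2/36>2, & D_1&=\tfrac{25}{36}(1-2\theta D_0)<-2,\\
D_2&=1+2D_1<-3, & D_3&=\tfrac{16}9(1+D_2)<0.
\end{align*}
At the fixed point, $a'(0)=\frac{16}9(1-a'(0))$, so $a'(0)=\frac{16}{25}$. Thus $E'(0)=D_3-a'(0)<0$.

Put $m=T-5-K(L+3)$. Then $m\ge T/2\ge10L$, so
\[
|\psi_h^m(v_K)-a(h)|\le(5/6)^{10L}\le\delta^4.
\]
At $h=\pm\delta^3$, the function $E$ has opposite signs and size at least $c\delta^3$. By the intermediate value theorem, some $h=h_\sigma\in[-\delta^3,\delta^3]$ satisfies
\[
f_h^3(\iota(h))=\psi_h^m(v_K).
\]
Let $w_\sigma=w_*+\frac56h_\sigma\in[0,1]$. For this weight, the orbit reaches $v_K$ after $m+3$ steps and then visits $v_{K-1},\dots,v_0$. That is,
\[
u_{1+j(L+3)}=v_j\qquad(0\le j\le K).
\]

\emph{Step 5: Distances.} Compare the orbits for $\sigma$ and $\sigma'$. At time $1+j(L+3)$ they differ by at most $C\delta$, and by at least $c\delta$ if $\sigma_j\ne\sigma_j'$. This proves the lower bound.

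For the upper bound, we account for all other points. The first three points of the two orbits differ by at most $C\delta^3$. By \eqref{eq:contract}, the points $\psi_h^i(v_j)$ differ by at most $C\delta(5/6)^i+C\delta^3$. Each of the $K$ returns contains two more points, $g_h(\psi_h^L(v_j))$ and $\Phi_h(\psi_h^L(v_j))$, and these differ by at most $C\delta$. Summing the squares gives
\[
\Delta(w_\sigma,w_{\sigma'})^2\le C(K+1)\delta^2+CT\delta^6.
\]
Since $T\le40KL$ and $L\delta^4\le C$, this is at most $C\delta^2K$. \qed

\end{document}
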